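# Distribution-Free Confidence Intervals for the Test Error of Least Squares Classifiers in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a confidence interval for the test error of a classifier fitted to an entire training set by penalized least squares. The interval uses no other data and has at least nominal coverage for every distribution, dimension, penalty and sample size. Its expected length is bounded by a constant times a universal power of $\gamma+1/n$, where $\gamma$ measures the effect of one observation on the real-valued score. In particular, the length tends to zero uniformly over all distributions whose features have second moment of the order of the penalty. No margin, density or label noise condition is required, and within this class both the training error and cross-validation can be wrong by nearly one. We also prove a converse: over the distributions with $\gamma\le r_n$, valid intervals of vanishing length exist only if $r_n\to0$.

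Keywords: Classification, Test Error, Confidence Intervals, High Dimensions, Non-Regularity, Littlewood–Offord Inequality

## 1 Introduction

Suppose that a classifier has been fitted to $n$ independent (feature, label) pairs from a distribution $P$, and that no other data are available. Its test error $\tau$ is the probability, conditional on the training set, that it mislabels a new draw from $P$. When much of the mass of $P$ lies near the decision boundary, a very small change in the fit can change $\tau$ by a constant. Refitting on part of the data may then say little about the classifier that will actually be used.

Laber and Murphy (2011) showed that this non-regularity breaks standard intervals. They repaired the problem by bootstrapping upper and lower bounds on the test error. Their theory is asymptotic and keeps the number of features $p$ fixed. They left open the case of regularized classifiers with $p$ comparable to or larger than $n$.

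The available dimension-free and high-dimensional results do not settle this case. Guarantees for cross-validation typically assume that the loss is stable (Kearns and Ron 1999; Bayle et al. 2020). For the 0–1 loss, stability holds under every distribution for local rules and certain potential function rules (Rogers and Wagner 1978; Devroye and Wagner 1979), but it fails for least squares. Regularization does stabilize the real-valued score. However, passing from scores to threshold events has required a margin loss, an inflated threshold or a density assumption (Bousquet and Elisseeff 2002; Steinberger and Leeb 2023; Liang and Barber 2023). Results for $p$ proportional to $n$ use a model for the features, a smooth test loss, or both (Dobriban and Wager 2018; Rahnama Rad and Maleki 2020; Park and Lee 2026; Zou et al. 2026).

We solve the problem for squared error loss, which includes kernel ridge classifiers. We give an interval that is valid in finite samples under every $P$, and whose length tends to zero whenever the real-valued score is stable. The predicted labels may be arbitrarily unstable. To our knowledge, even a uniformly consistent point estimator was not known in this setting. Stability alone does not explain the result, since the corresponding statement for general stable algorithms is false. The rate we obtain is polynomial, but its exponent is very small.

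Like Laber and Murphy, we bound the test error by allowing for the worst on points whose classification is in doubt. The new ingredient is a way to make the doubtful set small. It combines a rank-one cross approximation (Goreinov et al. 1997) with a nonlinear, fixed-sample-size version of the Littlewood–Offord inequality (Erdős 1945). Comparing a function with its own increments follows the use of anti-concentration for polynomial threshold functions (Kane 2014).

Section 2 shows what goes wrong with the usual estimators. Section 3 gives the interval, its properties and the converse. Section 4 treats computation and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Motivation

Let $Z_i=(X_i,Y_i)$, $i\in S=\{1,\dots,n\}$, be iid from $P$, with $n\ge2$. Labels lie in $\{-1,1\}$ and features lie in $\mathbb R^p$ or a separable Hilbert space. Write $W_i=Y_iX_i$. Fix $\lambda>0$, which may depend on $n$ and be arbitrarily small. For a set $B$ of observations let

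$$\beta_B=\arg\min_\beta\sum_{j\in B}(1-W_j^t\beta)^2+\lambda\|\beta\|^2=H_B^{-1}\sum_{j\in B}W_j,\qquad H_B=\lambda I+\sum_{j\in B}W_jW_j^t .$$

The margin at $z=(x,y)$ is $g^B(z)=yx^t\beta_B$. The classifier is $\mathrm{sign}(x^t\beta_S)$, with $\mathrm{sign}(0)=1$. Its test error is

$$\tau=P\{\mathrm{Err}(g^S)\},\qquad \mathrm{Err}(g)=\{g<0,\ y=1\}\cup\{g\le0,\ y=-1\}.$$

For $i,j\notin B$ define

$$g_i^B=g^B(Z_i),\quad e_i^B=1-g_i^B,\quad K^B_{ij}=1_{i=j}+W_i^tH_B^{-1}W_j,\quad a^B_{ij}=K^B_{ij}/K^B_{jj}.$$

For $A$ disjoint from $B$ and $i,j\notin A\cup B$, the Woodbury identity gives

$$g_i^{B\cup A}=g_i^B+K^B_{iA}(K^B_{AA})^{-1}e^B_A,\qquad K^{B\cup A}_{ij}=K^B_{ij}-K^B_{iA}(K^B_{AA})^{-1}K^B_{Aj}.\tag{1}$$

Thus $\Delta^B_{ij}=|a^B_{ij}|(1+|g^B_j|)$ is the largest change in the score at $X_i$ caused by adding $X_j$ to $B$ with either label. We measure the stability of the score by

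$$\gamma=\mathbb E\min\{1,\Delta_{12}^{\{3,\dots,n\}}\}.$$

A small $\gamma$ does not rescue the usual estimators. Take $\lambda=1$, $Y\equiv1$ and $X=(x,\zeta)$, where $\zeta$ is a uniformly chosen coordinate vector in dimension much larger than $n^2$. Independently, let $x=1/n$ with probability $1-1/n$, and otherwise let $x=-(n-1-s/2)/n$. Here $s\in\{-1,1\}$ is fixed. Since $\|X\|^2\le2$, Proposition 3.3 below gives $\gamma\to0$.

With probability tending to $1/e$, the $\zeta_i$ are distinct and exactly one $x_i$ is negative. The coefficient of $x$ is then $\sum x_i/(2+\sum x_i^2)$, where $\sum x_i=s/(2n)$. On this event we have the following.

| | Training error | Leave-one-out error | Test error |
|---|---|---|---|
| $s=1$ | 0 | 1 | $o(1)$ |
| $s=-1$ | 0 | 1 | $1-o(1)$ |

The reason is that all the typical observations move a test margin by the same amount. A sum of unequal random terms is unlikely to land within a few terms of zero. A sum of a fixed number of equal terms has no such protection.

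This obstruction also suggests a remedy. If many observations have the same effect, their joint effect is one-dimensional, and uniform convergence can absorb one extra parameter. The difficulty is that the effects may be only nearly equal, and no discrepancy is too small to decide a sign. We will show that the discrepancies are small relative to the distance from a well-chosen training point, which we call an anchor.

## 3 The anchored interval

We first construct the interval, then state its coverage and length, and finally show that the stability requirement cannot be dropped.

### 3.1 Construction

Fix integers $m\ge2$ and $2m+1\le M\le n$, and a level $\delta'\in(0,1)$. Put

$$\varepsilon=\Big\{\frac{32}{m-1}\log\frac{96(2m+1)^9}{\delta'}\Big\}^{1/2}.$$

Let $D=\{1,\dots,n-M\}$ and $T=S\setminus D$. The pilot fit on $D$ divides the sample space into a *near* stratum $\{|g^D|\le1/2\}$ and its complement, the *far* stratum. Set $b_j=e_j^D$ for near points and $b_j=1+|g^D_j|$ for far points.

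For each stratum we build an interval $J$ for the error rate within it. If fewer than $2m+1$ points of $T$ fall in the stratum, take $J=[0,1]$. Otherwise let $V$ be the last $2m+1$ of them and let $B=S\setminus V$. Relabel the last one as $0$, and split the others by position into sets $V_1,V_2$ of size $m$. By (1), the full-sample margin is

$$g^S=g^B+\sum_{j\in V}\alpha_jh_j,\qquad h_j(z)=\frac{b_j}{K^D_{jj}}\,yx^tH_B^{-1}W_j,\qquad \alpha_j=\frac{K^D_{jj}}{b_j}\big[(K^B_{VV})^{-1}e_V^B\big]_j .$$

Every $i\in V$ is a candidate anchor. Put $\kappa_{ij}=h_j(Z_i)/h_0(Z_i)$, with $\kappa_{ij}=0$ if $i=0$ or the denominator vanishes. Replacing $h_j$ by $\kappa_{ij}h_0$ gives an approximate margin and two remainder bounds:

$$\tilde g_i=g^S-\sum_{j\in V\setminus\{0,i\}}\alpha_j(h_j-\kappa_{ij}h_0),\qquad \omega_{it}=\sum_{j\in V_t\setminus\{i\}}|h_j-\kappa_{ij}h_0|,\quad t=1,2.$$

Note that $\tilde g_i$ lies in the span of $g^B,h_0,h_i$. The *doubtful sets* are

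$$\mathcal U_{it}=\{z:|\tilde g_i(z)|<3\|\alpha\|_\infty\,\omega_{it}(z)\}.$$

Let $\mathbb Q_{it}$ be the empirical measure of $V_t\setminus\{i\}$, and define

$$J_i=\mathbb Q_{i1}\{\mathrm{Err}(\tilde g_i)\}\pm\big\{\mathbb Q_{i2}(\mathcal U_{i1})+\mathbb Q_{i1}(\mathcal U_{i2})+3\varepsilon\big\}.\tag{2}$$

Let $J$ be the shortest $J_i$, intersected with $[0,1]$. With $\hat\nu$ the fraction of $T$ that is near, set

$$\mathcal I_{m,M}=\hat\nu J^{\rm near}+(1-\hat\nu)J^{\rm far}+[-\varepsilon,\varepsilon].$$

The *anchored interval* $\mathcal I$ at level $1-\delta$ is the intersection of $[0,1]$ with all $\mathcal I_{m,M}$ for which $m$ and $M$ are powers of two, using $\delta'=\delta/(mM)$. No tuning parameter remains.

### 3.2 Properties

Throughout, $C$ denotes a universal constant whose value may change.

**Theorem 3.1.** *For every $P$, $n$, $\lambda>0$ and $\delta\in(0,1)$, we have $\Pr(\tau\in\mathcal I)\ge1-\delta$.*

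The next theorem is the main result.

**Theorem 3.2.** *There is a universal $c>0$ such that, for every $P$, $n$, $\lambda>0$ and $\delta\in(0,1)$,*

$$\mathbb E\,\mathrm{length}(\mathcal I)\le C\sqrt{\log(2/\delta)}\,(\gamma+1/n)^c .$$

The interval does not use $\gamma$, so it adapts to this quantity. Conditions on the features alone suffice to make $\gamma$ small.

**Proposition 3.3.** *Whatever the distribution of $Y$ given $X$:*

1. *$\gamma\le3(1+\mathbb E\|X\|^2/\lambda)^{1/2}n^{-1/6}$.*
2. *If $X$ is centered Gaussian with any covariance and $p\le n-6$, then $\gamma\le3n(n-p-5)^{-3/2}$ for every $\lambda>0$.*

The length therefore vanishes uniformly over all dimensions and distributions with $\mathbb E\|X\|^2/\lambda=o(n^{1/3})$. This covers standardized features with $\lambda$ of order $p$, for any $p$. It also covers every bounded kernel when the penalty per observation satisfies $\lambda/n\gg n^{-4/3}$.

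### 3.3 Necessity of stability

**Theorem 3.4.** *Fix $r>0$ and $\delta\in(0,1)$. There is $c_{r,\delta}>0$ with the following property for all large $n$, all $p\ge n$ and all $\lambda>0$. Any interval that has coverage at least $1-\delta$ under every distribution with $\gamma\le r$ has expected length at least $c_{r,\delta}$ under one of them.*

Related impossibility results concern the best risk in a model class (Kong and Valiant 2018; Müller et al. 2025). Here the target is the error of the fitted rule. Combining the three theorems gives a characterization.

**Corollary 3.5.** *Let $r_n>0$ and consider all distributions, in all dimensions, with $\gamma\le r_n$. Valid intervals whose expected length tends to zero uniformly over this class exist if and only if $r_n\to0$.*

Theorem 3.4 also shows that Theorem 3.2 has no analogue for general stable algorithms. Clipping the least squares score to $[-1/n,1/n]$ makes it uniformly stable under every distribution, and does not change $\tau$.

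## 4 Computation

The interval requires neither resampling nor integer programming. For each $(m,M)$ and each stratum, the least squares fits on $D$ and $B$ give $\alpha$, $g^B(Z_v)$ and $h_j(Z_v)$ for $j,v\in V$. All the intervals (2) then take $O(m^3)$ operations. There are $O(\log^2n)$ pairs $(m,M)$, and only inner products of features are needed.

## 5 Discussion

For least squares, mass near the decision boundary does not prevent inference about the test error, in any dimension. It does invalidate the usual estimators, and the anchor supplies the correction that they lack.

The result has clear limits. The proof gives $c=10^{-4}$, and the constants in (2) are conservative. It establishes that uniformly valid, shrinking intervals exist and can be computed, but we make no claim about their usefulness in small samples. The optimal exponent is unknown. The proof also relies on the exact identities (1), so logistic and hinge losses are not covered.

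## Appendix: Proofs

### A.1 Proof of Theorem 3.1

We use two standard facts (Devroye et al. 1996, Chapters 12–13). First, if a class of sets has shatter coefficient $s$ on $N$ iid points, then empirical and true probabilities differ by more than $\varepsilon$ somewhere in the class with probability at most $8se^{-N\varepsilon^2/32}$. Second, the sets $\{f\ge0\}$, with $f$ in a $d$-dimensional linear space, have $s\le(N+1)^d$.

Fix $(m,M)$ and a stratum. Condition on $D$, on the stratum memberships of $T$, and on the observations in $B$. The points of $V$ are then iid from $Q$, the distribution $P$ conditioned on the stratum.

Outside $\mathcal U_{i1}\cup\mathcal U_{i2}$,

$$|g^S-\tilde g_i|\le\|\alpha\|_\infty(\omega_{i1}+\omega_{i2})\le\tfrac23|\tilde g_i|.$$

The two margins therefore have the same sign there, or are both zero. Hence

$$|Q\{\mathrm{Err}(g^S)\}-Q\{\mathrm{Err}(\tilde g_i)\}|\le Q(\mathcal U_{i1})+Q(\mathcal U_{i2}).$$

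Given also $Z_0$, $Z_i$ and $V_1$, the functions $g^B,h_0,h_i,\omega_{i1}$ are fixed, while $V_2\setminus\{i\}$ is still iid. Whatever the value of $\alpha$, the set $\mathcal U_{i1}$ is defined by two inequalities in the span of these four functions. It thus belongs to a fixed class with shatter coefficient at most $(m+1)^8$. The same reasoning, with the halves exchanged, applies to $\mathcal U_{i2}$ and $\mathrm{Err}(\tilde g_i)$.

By the choice of $\varepsilon$, all $3(2m+1)$ empirical probabilities in (2) are within $\varepsilon$ of their $Q$-values with probability at least $1-\delta'/4$. In that case every $J_i$ covers $Q\{\mathrm{Err}(g^S)\}$. By Hoeffding's inequality, $\hat\nu$ is within $\varepsilon$ of the mass of the near stratum with probability at least $1-\delta'/2$. So $\mathcal I_{m,M}$ fails with probability at most $\delta'$, and these levels sum to at most $\delta$. ∎

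### A.2 Stability of the pilot fit

**Lemma A.1.** *For distinct $j,k\in T$, $\Pr(\Delta^D_{jk}>M^{-2})\le8M^4\gamma$.*

*Proof.* Put $\eta=1/(8M^2)$. Except with probability $M^2\gamma/\eta$, we have $\Delta_{jk}^{S\setminus\{j,k\}}\le\eta$ for all distinct $j,k\in T$. Work on this event.

Let $\Omega=(K^D_{TT})^{-1}$. Let $\Theta$ have zero diagonal and off-diagonal entries $\Theta_{jk}=-\Omega_{jk}/\Omega_{jj}$. By (1), $\Theta_{jk}=a_{jk}^{S\setminus\{j,k\}}$. Hence $G=(I-\Theta)^{-1}$ has absolute row sums at most $8/7$ and diagonal entries at least $6/7$.

Write $\bar g_k=g_k^{S\setminus\{k\}}$ and $\bar e_k=1-\bar g_k$. Then $\bar e_k=(\Omega e^D_T)_k/\Omega_{kk}$ and $K^D_{TT}=G\,\mathrm{diag}(\Omega)^{-1}$, so

$$e^D_T=G\bar e,\qquad a^D_{jk}=G_{jk}/G_{kk}.$$

Since $|\bar g_k-g_k^{S\setminus\{j,k\}}|\le\eta$, we have $|\Theta_{jk}|(1+|\bar g_k|)\le2\eta$. Using $G=I+G\Theta$ gives $\|e^D_T-\bar e\|_\infty\le\frac{16}{7}M\eta\le1$, and therefore $|\Theta_{jk}|(1+|g_k^D|)\le4\eta$. Using $G=I+G\Theta$ once more,

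$$\Delta^D_{jk}\le\tfrac76\cdot\tfrac87\cdot4\eta\le M^{-2}.\qquad∎$$

### A.3 A Littlewood–Offord lemma for Gaussian elimination

An *array* on a finite set $I$ is a matrix $N$ with rows indexed by $I$ and columns by $I\cup\{*\}$. A *row* is any vector $R$ indexed by $I\cup\{*\}$. Eliminating $A\subset I$ turns $R$ into

$$R^A=R-R_AN_{AA}^{-1}N_{A\cdot},$$

restricted to the columns outside $A$. Applying this to the remaining rows of $N$ gives an array $N^A$ on $I\setminus A$. Elimination may be performed in stages.

Suppose that $\sum_{k\in I}|N_{jk}-1_{j=k}|\le\epsilon\le1/3$ and $|N_{j*}|\le2$ for $j\in A$. Then $N_{AA}^{-1}$ has absolute row sums at most $3/2$, so

$$\sum_{k\in I\setminus A}|R_k^A-R_k|\le2\epsilon\|R_A\|_1,\qquad|R_*^A-R_*|\le3\|R_A\|_1.\tag{3}$$

Call $N$ *$\epsilon$-regular* if $\sum_{k\in I}|N_{jk}-1_{j=k}|+|N_{j*}-1|\le\epsilon$ for all $j$. By (3), every $N^A$ is then $5\epsilon$-regular.

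Call a row *$q$-stable* on $F$ if $|R_*|\ge q|R_k|$ for all $k\in F$. Call it *flat* on $F$ if its entries there are nonzero and all their ratios lie in $[1/2,2]$.

**Lemma A.2.** *Let $q\ge2$ be an integer and $L=q^{16}$. Let $N$ be $1/L$-regular on $I$, with $|I|\ge3L$, and let $R$ be any row. Choose disjoint $A,F\subset I$ uniformly at random, with $|A|=L$ and a prescribed size $|F|\le q$. With probability at least $1-C/q$, the row $R^A$ is $q$-stable or flat on $F$.*

*Proof.* We may assume that $q$ is large. Write $y=R^A$. Call a triple of distinct indices $(j,k,l)$ outside $A$ *bad* if

$$|y_*|<q|y_l|,\qquad|y_k|\le|y_l|,\qquad|y_j-y_k|\ge|y_l|/4.$$

We first show that a uniformly chosen triple is bad with probability at most $Cq^{-7}$.

*Step 1: exchanging unequal entries rarely changes a sign.* Fix $l$ and $|t|\le3q$, and let $f_t(E)=R^E_*-tR^E_l$. Regularity gives

$$f_t(E\cup\{j\})=f_t(E)-R_j^E\,\frac{N^E_{j*}-tN^E_{jl}}{N^E_{jj}}=f_t(E)-R^E_j\{1+O(q/L)\}.\tag{4}$$

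Fix $L+1$ disjoint pairs $(j_{r0},j_{r1})$ that avoid $l$. Use independent fair bits $\xi_r$ to select $j_{r\xi_r}$ from each pair. Let $\psi$ be the indicator that $f_t$ is positive on the selected set. Let $E_r$ be the set selected from the pairs other than $r$, and define

$$u_r=\frac{R^{E_r}_{j_{r1}}-R^{E_r}_{j_{r0}}}{|R^{E_r}_{j_{r0}}|+|R^{E_r}_{j_{r1}}|},$$

with $0/0=0$. This quantity does not depend on $\xi_r$. Let $\nabla_r$ denote the value at $\xi_r=0$ minus the value at $\xi_r=1$.

By (4), $u_r\nabla_r\psi\ge0$ unless $|u_r|\le Cq/L$. Summation by parts gives

$$\sum_r\mathbb E|u_r\nabla_r\psi|\le2\,\mathbb E\Big[\psi\sum_r(-1)^{\xi_r}u_r\Big]+Cq .$$

Expanding the square gives the discrete Skorokhod identity (see Privault 2008):

$$\mathbb E\Big[\sum_r(-1)^{\xi_r}u_r\Big]^2=\sum_r\mathbb Eu_r^2+\frac14\sum_{r\ne s}\mathbb E[\nabla_su_r\,\nabla_ru_s].$$

To bound a cross term, eliminate the selections from all pairs other than $r,s$. Suppose, by symmetry, that the resulting row has at least as large an $\ell_1$ norm on pair $r$ as on pair $s$. Eliminating either member of pair $s$ changes the entries on pair $r$ by at most $C/L$ times that norm. Hence $|\nabla_su_r|\le C/L$, while $|\nabla_ru_s|\le2$. The second moment is therefore at most $CL$. By Cauchy–Schwarz,

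$$\frac1{L+1}\sum_r\mathbb E|u_r\nabla_r\psi|\le Cq^{-8}.\tag{5}$$

*Step 2: bad triples are rare.* Average (5) over uniformly chosen $l$ and pairs, and over $t$ uniform on $[-3q,3q]$. Then $(E_r,j_{r0},j_{r1},l)$ has the law of $(A,j,k,l)$.

For a bad triple, $|u_r|\ge1/9$. Put $d=(y_j-y_k)/y_l$ and $w=(y_*-y_k)/y_l-t$, so that $|d|\ge1/4$. By (4),

$$f_t(A\cup\{k\})/y_l=w+O(q/L),\qquad f_t(A\cup\{j\})/y_l=w-d\{1+O(q/L)\}.$$

These have opposite signs whenever $w\,\mathrm{sign}(d)\in[1/16,1/8]$. The corresponding values of $t$ lie in $[-3q,3q]$ and have probability $1/(96q)$. Thus (5) bounds the probability of a bad triple by $Cq^{-7}$.

*Step 3: conclusion.* Generate $F$ as a uniform subset of a uniform set $F^+\subset I\setminus A$ of size $q^2$. With probability at least $1-C/q$, no triple in $F^+$ is bad. Let $l_1,l_2$ index the largest and second largest $|y_k|$ on $F^+$.

If $|y_*|\ge q|y_{l_2}|$, then $y$ is $q$-stable on $F^+\setminus\{l_1\}$. Otherwise consider any other $k\in F^+$. Since $(l_1,k,l_2)$ is not bad, $|y_{l_1}-y_k|<|y_{l_1}|/4$. Hence $y$ is flat on $F^+\setminus\{l_1,l_2\}$. Finally, $F$ avoids $l_1$ and $l_2$ with probability at least $1-2/q$. ∎

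### A.4 Proof of Theorem 3.2

Let $m$ be a power of two exceeding a large universal constant. Set

$$q_2=m^3,\quad L_2=m^{48},\quad q_1=m^{50},\quad L_1=m^{800},\quad M=m^{802},$$

and suppose that $M\le n$. Write $\rho_v=g^B(Z_v)/h_0(Z_v)$ when the denominator is nonzero. Call a stratum *good* if $V$ exists, $\|\alpha\|_\infty\le2$, and there is a set $\mathcal C\subset V\setminus\{0\}$ such that:

- **(G1)** $|g^B(Z_v)|\ge m^2\max_{k\in V\setminus\{v\}}|h_k(Z_v)|$ for $v\in V\setminus(\mathcal C\cup\{0\})$.
- **(G2)** $h_0(Z_v)\ne0$ and $|\kappa_{vk}|\le3$ for $v\in\mathcal C$ and $k\in V\setminus\{v\}$.
- **(G3)** $|\kappa_{vk}-\kappa_{v'k}|\le m^{-3}|\rho_v-\rho_{v'}|$ for $v,v'\in\mathcal C$ and $k\in V\setminus\{v,v'\}$.

**Lemma A.3.** *In a good stratum, $J$ has length at most $6\varepsilon$.*

*Proof.* It suffices to find $i$ such that $|\tilde g_i(Z_v)|\ge6\omega_{it}(Z_v)$ whenever $v\in V\setminus(V_t\cup\{0,i\})$. Both empirical doubtful fractions in (2) are then zero.

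If $\mathcal C$ is empty, take $i=0$. Otherwise, for each $k\ne0$, use (G3) to extend the map $\rho_v\mapsto\kappa_{vk}$, $v\in\mathcal C\setminus\{k\}$, to an $m^{-3}$-Lipschitz function $\phi_k$ on $\mathbb R$. Define

$$\Psi(\rho)=\rho+\alpha_0+\sum_{k\ne0}\alpha_k\phi_k(\rho).$$

The sum is $4m^{-2}$-Lipschitz. Hence $\Psi$ has a unique zero $\rho^*$, and $|\Psi(\rho)|\ge|\rho-\rho^*|/2$. Take as anchor an $i\in\mathcal C$ with $\rho_i$ closest to $\rho^*$.

Let $v\in\mathcal C\setminus\{i\}$ and $d=|\rho_v-\rho_i|$. The choice of $i$ gives $|\Psi(\rho_v)|\ge d/4$. Moreover,

$$\frac{\tilde g_i(Z_v)}{h_0(Z_v)}=\rho_v+\alpha_0+\alpha_i\phi_i(\rho_v)+\sum_{k\ne0,i}\alpha_k\phi_k(\rho_i),$$

which is within $4m^{-2}d$ of $\Psi(\rho_v)$. For $v\notin V_t$, (G3) gives $\omega_{it}(Z_v)\le m^{-2}d\,|h_0(Z_v)|$. The required inequality follows.

Now let $v\notin\mathcal C$, and let $\mu$ be the maximum in (G1). For either choice of anchor, (G1) and (G2) give

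$$|\tilde g_i(Z_v)|\ge(m^2-12m-4)\mu,\qquad\omega_{it}(Z_v)\le4m\mu\quad(v\notin V_t).$$

This again suffices. ∎

For the analysis only, introduce a set $T'$ of $M$ further independent observations, with $b_j$ defined as before. Let $\mathcal G$ be the event that $\Delta^D_{jk}\le M^{-2}$ for all distinct $j,k\in T\cup T'$. By Lemma A.1, $\Pr(\mathcal G^c)\le32M^6\gamma$.

**Lemma A.4.** *For either stratum, the probability that $\mathcal G$ holds, the stratum has $P$-mass at least $1/m$, and the stratum is not good is at most $C/m$.*

*Proof.* If the mass is at least $1/m$, Chebyshev's inequality shows that $T$ and $T'$ each contain at least $3L_1$ points of the stratum, except with probability $C/m$. Assume this and $\mathcal G$.

On $T\cup T'$ define the array

$$N_{jk}=a^D_{jk}b_k/b_j,\qquad N_{j*}=e^D_j/b_j .$$

Since $1/2\le b_j\le1+|g_j^D|$, it has unit diagonal and off-diagonal absolute row sums at most $4/M$. Also $|N_{j*}|\le1$, with $N_{j*}=1$ for near points.

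Associate with a point $v$ the row having $R_*=-g^D_v$ and $R_k=a^D_{vk}b_k$ for $k\ne v$. By (1), eliminating $T\setminus V$ turns these entries into $-g^B(Z_v)$ and $h_k(Z_v)$ for $v\in V$ and $k\in V\setminus\{v\}$. In addition, $\alpha$ solves $N^{T\setminus V}_{VV}\alpha=N^{T\setminus V}_{V*}$, so (3) gives $\|\alpha\|_\infty\le2$.

In the far stratum, (3) gives $|g^B(Z_v)|\ge1/2-3/M$ and $|h_k(Z_v)|\le9M^{-2}$. That stratum is therefore good with $\mathcal C$ empty.

Now consider the near stratum. Working backwards through its points in $T$, take $V$, then a set $A_2$ of size $L_2$, then a set $A_1$ of size $L_1$. From its points in $T'$ take disjoint sets $A_2'$ and $A_1'$ of sizes $2L_2$ and $2L_1$. Put

$$I_2=V\cup A_2\cup A_2',\qquad I=I_2\cup A_1\cup A_1'.$$

Eliminate $T\setminus I$ and discard $T'\setminus I$. The resulting array on $I$ is $20/M$-regular.

Given $D$, the stratum memberships and the observations outside $I$, the observations in $I$ are iid. The event $\mathcal G$ is invariant under permuting them. We may therefore treat their values as fixed, and their assignment to the positions in $I$ as uniformly random.

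*Conditions (G1) and (G2).* For each $v\in V\setminus\{0\}$, condition on the point assigned to $v$. Apply Lemma A.2 to its row on $I\setminus\{v\}$, with $q=q_1$, $A=A_1$ and $F=I_2\setminus\{v\}$. Except with total probability $Cm/q_1$, each of these rows is $q_1$-stable or flat after $A_1$ is eliminated. Let $\mathcal C$ consist of the $v$ whose rows are flat but not $q_1$-stable.

The array on $I_2$ is now $100/M$-regular. Let $\mu$ be the largest absolute entry of such a row on $I_2\setminus\{v\}$. By (3), eliminating $A_2$ changes its remaining entries by at most $200L_2\mu/M$, and its $*$ entry by at most $3L_2\mu$. A $q_1$-stable row therefore satisfies (G1). A flat row keeps nonzero entries with ratios in $[1/3,3]$, which gives (G2).

*Condition (G3).* Fix distinct positions $v,v'\in V\setminus\{0\}$. Condition on the points assigned to $A_1,A_1',v,v'$. This determines whether $v,v'\in\mathcal C$, and we suppose that they are. Let $R,R'$ be their rows after eliminating $A_1$.

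Condition also on the point assigned to $0$, and put $I'=I_2\setminus\{v,v',0\}$. From $R$, and from each row of the array indexed by $I'$, subtract the multiple of $R'$ that cancels column $0$. This gives a row $\tilde R$ and an array $\tilde N$ on $I'$.

Since $v'\in\mathcal C$, we have $|R'_k/R'_0|\le2$ and $|R'_*/R'_0|\le2q_1$. Each row of the array thus changes by at most $400q_1/M$ in $\ell_1$ norm, and $\tilde N$ is $1/L_2$-regular.

Let $F$ be $V\setminus\{v,v',0\}$, enlarged to size $m^3$ using fixed positions in $A_2'$. Apply Lemma A.2 to $\tilde N$ and $\tilde R$, with $q=q_2$ and $A=A_2$. Except with probability $C/m^3$, the row $\tilde R^{A_2}$ is $m^3$-stable or flat on $F$.

Write $y=R^{A_2}$ and $y'=(R')^{A_2}$, where the elimination uses the unmodified array. Then

$$\tilde R^{A_2}=y-(y_0/y_0')\,y'.\tag{6}$$

Indeed, both sides are obtained by adding to $R$ a combination of $R'$ and the rows indexed by $A_2$, so as to cancel the columns $A_2\cup\{0\}$. That combination is unique, because the relevant determinant is $R_0'\det\tilde N_{A_2A_2}\ne0$.

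If (6) is $m^3$-stable, dividing by $y_0$ gives (G3) for $v,v'$. If (6) is flat, then, since the $y_k'$ share a sign, the ratio $y_k/y_k'$ has a strict maximum or minimum over $F\cup\{0\}$ at $k=0$. To bound the probability of this, undo the conditioning on $0$, and condition instead on $A_2$ and the unordered set $F\cup\{0\}$. The ratios are then fixed and the point assigned to $0$ is uniform, so the probability is at most $2/m^3$.

A union bound over the pairs $v,v'$ completes the proof. ∎

A stratum of mass below $1/m$ contributes at most $1/m$ to the expected length. Lemmas A.3 and A.4 therefore give

$$\mathbb E\,\mathrm{length}(\mathcal I_{m,M})\le8\varepsilon+C/m+32M^6\gamma .$$

Take $m$ to be the largest power of two with $m^{4813}(\gamma+1/n)\le1$. If no sufficiently large $m$ exists, the theorem holds by enlarging $C$. Otherwise $M\le n$, $M^6\gamma\le1/m$ and $\varepsilon\le C\sqrt{\log(2/\delta)}\,m^{-0.49}$. This proves Theorem 3.2 with $c=10^{-4}$. ∎

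### A.5 Proof of Proposition 3.3

Omit the superscript $B=\{3,\dots,n\}$. The ratio $e_2/K_{22}$ is the residual of $Z_2$ in the fit to $\{2,\dots,n\}$. Comparison with $\beta=0$ and exchangeability show that its second moment is at most one. Since $\Delta_{12}\le|K_{12}|(2+|e_2|/K_{22})$, Cauchy–Schwarz gives

$$\gamma\le3\{\mathbb E\min(1,K_{12}^2)\}^{1/2}.$$

For part 1, let $H=H_{\{2,\dots,n\}}$ and $s=\mathbb E\|X\|^2/\lambda$. We have $a_{12}=W_1^tH^{-1}W_2$ and

$$\sum_{j\ge2}(W_1^tH^{-1}W_j)^2=W_1^tH^{-1}(H-\lambda I)H^{-1}W_1\le\|X_1\|^2/(4\lambda).$$

Hence $\mathbb Ea_{12}^2\le s/n$. Also $\mathbb EK_{22}\le1+s$. Hölder's inequality now gives

$$\mathbb E\min(1,K_{12}^2)\le\mathbb E|a_{12}K_{22}|^{2/3}\le(1+s)n^{-1/3}.$$

For part 2, we may assume that the covariance $\Sigma$ is nonsingular. Then $\Sigma^{1/2}H_B^{-1}\Sigma^{1/2}\preceq\mathcal W^{-1}$, where $\mathcal W$ is a standard Wishart matrix with $n-2$ degrees of freedom. The inverse Wishart moment formula (von Rosen 1988) gives

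$$\mathbb EK_{12}^2\le\mathbb E\,\mathrm{tr}\,\mathcal W^{-2}=\frac{p(n-3)}{(n-p-2)(n-p-3)(n-p-5)}.\qquad∎$$

### A.6 Proof of Theorem 3.4

Let $k\ge10$, $n\ge2k$, $d=n-k$ and $\sigma=n^{-1/2}$. Take independent $U\sim N(0,I_d)$, $\xi\sim N(0,1)$ and a fair sign $Y$. Put

$$X=sY\,(U,\ b^tU+1+\sigma\xi),\qquad b\in[-\Lambda,\Lambda]^d,$$

padded with zeros to dimension $p$.

Change coordinates linearly so that $W=(U,1+\sigma\xi)$. For fixed $n$ and $\Lambda$, the penalty in these coordinates tends to zero as $s\to\infty$, uniformly in $b$. So $\gamma$ and $\tau$ converge, uniformly in $b$ and almost surely in the case of $\tau$, to their values $\gamma_0,\tau_0$ for unpenalized least squares. These limits do not depend on $b$.

*Stability.* Consider a sample of size $n-2$, $n-1$ or $n$, with data matrix $\mathbf U$ and noise vector $\boldsymbol\xi$. Let $\mathbf t=\mathbf 1+\sigma\boldsymbol\xi$. Let $\mathbf U^+$ be the pseudoinverse, and let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf U$. The fitted coefficients of the last feature and of $U$ are

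$$\theta=\langle\Pi\mathbf t,\mathbf 1\rangle/\|\Pi\mathbf t\|^2,\qquad\beta_U=\mathbf U^+\{(1-\theta)\mathbf 1-\theta\sigma\boldsymbol\xi\}.$$

The following orders in probability are uniform in $n$ and $k$. By rotation invariance, $\|\Pi\mathbf t\|^2$ and $\|\Pi\boldsymbol\xi\|^2$ are of exact order $k$. Since $\mathbb E\,\mathrm{tr}(\mathbf U^t\mathbf U)^{-1}\le n/(k-3)$, both $\|\mathbf U^+\mathbf 1\|^2$ and $\|\mathbf U^+\boldsymbol\xi\|^2$ are $O_P(n/k)$. Hence

$$|1-\theta|\le\sigma\|\Pi\boldsymbol\xi\|/\|\Pi\mathbf t\|=O_P(\sigma),\qquad\|\beta_U\|=O_P(1),$$

and the margin of a new point is $O_P(1)$. The leverage of a new point is

$$U^t(\mathbf U^t\mathbf U)^{-1}U+(1+\sigma\xi-U^t\mathbf U^+\mathbf t)^2/\|\Pi\mathbf t\|^2=O_P(n/k).$$

The leverage of $Z_1$ relative to the other $n-1$ points equals $\sum_{j\ge2}(a_{1j}^{S\setminus\{1,j\}})^2$. By exchangeability, $a_{12}^{S\setminus\{1,2\}}=O_P(k^{-1/2})$. We can therefore fix $k$, depending only on $r$, so that $\gamma_0\le r/2$ for all $n\ge2k$.

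*The test error is not determined by the sample.* Use the full sample and let $n\to\infty$. With probability tending to one $\theta>0$, and then

$$\tau_0=\Phi\big(-\{\sigma^2+\|\mu-G\|^2\}^{-1/2}\big),\qquad\mu=(\theta^{-1}-1)\mathbf U^+\mathbf 1,\quad G=\sigma\mathbf U^+\boldsymbol\xi,$$

where $\Phi$ is the standard normal distribution function. Given $(\mathbf U,\Pi\boldsymbol\xi)$, the vector $\mu$ is fixed and $G\sim N(0,\Gamma)$, with $\Gamma=(\mathbf U^t\mathbf U)^{-1}/n$.

Every $2\times2$ principal block of $(\mathbf U^t\mathbf U)^{-1}$ is inverse Wishart with $k+2$ degrees of freedom, a law that does not depend on $n$. Markov's inequality, applied to the fraction of small off-diagonal entries, shows that $\mathrm{tr}\,\Gamma^2$ is bounded away from zero in probability. Since $\mathrm{tr}\,\Gamma=O_P(1)$, the same holds for $\|\Gamma\|\ge\mathrm{tr}\,\Gamma^2/\mathrm{tr}\,\Gamma$.

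Condition on all but the leading eigen-coordinate of $G$. Then $\|\mu-G\|^2$ falls in any given interval of length $w$ with probability at most $\sqrt{w/\|\Gamma\|}$. In particular, this variable is bounded away from zero in probability, and it is also $O_P(1)$. The map $x\mapsto\Phi(-x^{-1/2})$ has derivative bounded below on compact subsets of $(0,\infty)$.

Consequently, for $\eta=(1-\delta)/4$ there is $h>0$ such that the following holds for all large $n$. For any interval determined by $(\mathbf U,\Pi\boldsymbol\xi)$ and independent randomization,

$$\Pr(\text{the interval contains }\tau_0\text{ and has length at most }3h)\le\eta.\tag{7}$$

The training set is a function of the labels, $\mathbf U$, $\Pi\boldsymbol\xi$ and $b+G$. Draw $b$ uniformly from its cube. For large $\Lambda$, the laws of $(\mathbf U,\boldsymbol\xi,b+G)$ and $(\mathbf U,\boldsymbol\xi,b)$ are within $\eta$ in total variation. So (7) holds, with $2\eta$ in place of $\eta$, for every interval computed from the training set.

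Finally, take $s$ so large that $\gamma\le r$ and $\Pr(|\tau-\tau_0|>h)\le\eta$ for all $b$. A valid interval, widened by $h$ on each side, contains $\tau_0$ with probability at least $1-\delta-\eta$. Its original length therefore exceeds $h$ with probability at least $1-\delta-3\eta=\eta$. For some $b$, its expected length is at least $h\eta$. ∎
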